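# LARGE DEVIATIONS AND IMPORTANCE SAMPLING FOR STOCHASTIC RECURSIVE EQUATIONS WITH EXPONENTIAL TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a process-level large deviation principle for stochastic recursive equations in $\mathbb R^d$ whose state-dependent increments have a moment-generating function that is uniformly bounded only near the origin. We assume a uniform continuity condition on the increment law, which allows degenerate and lattice noise, and a large deviation principle for a single rescaled increment, which always holds along subsequences. The rate function is defined on graphs up to reparametrization, and combines the Freidlin–Wentzell action with a nonlocal cost for jumps. For equations driven linearly by i.i.d. noise, the single-increment assumption is necessary and sufficient for the principle to hold for all bounded Lipschitz coefficients. Under the assumptions of the principle, subsolutions that satisfy an additional jump inequality give importance sampling schemes with decay rates arbitrarily close to optimal for nonnegative continuous terminal costs. An example shows that the classical action can overestimate the exponents of escape probabilities and mean exit times by an arbitrarily large factor.

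*Keywords:* Large deviations; Cramér's condition; importance sampling; subsolution; metastability

2020 Mathematics Subject Classification: Primary 60F10; Secondary 65C05, 60J05

## 1. Introduction

The design of a Monte Carlo scheme for a rare event usually starts from a description of how the event happens. For processes with small noise, a large deviation rate function supplies this description. A scheme built on the wrong rate function is steered toward the wrong trajectories, so it matters where the standard formula is valid and what replaces it elsewhere.

We study these questions for the $\mathbb R^d$-valued recursion

$$X^n_{i+1}=X^n_i+\frac1n v_i,\qquad 0\le i<N\doteq\lfloor nT\rfloor, \tag{1.1}$$

where, given the past, $v_i$ has law $\mu_{X^n_i}$. Let $H(x,\cdot)$ be the log moment-generating function of $\mu_x$. The classical theory [1], [8], [15] assumes that $H$ is finite everywhere. Its rate function is the time integral of the Legendre transform of $H$, and importance sampling can be based on subsolutions of the corresponding Hamilton–Jacobi–Bellman (HJB) equation [12].

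That assumption excludes exponential, gamma, Laplace and geometric noise. Dupuis and Johnson showed that it can be avoided on the moderate deviation scale. Both the limit theorem [9] and the importance sampling theory [10] need $H$ to be bounded only near the origin, which is Cramér's condition. In [10, Section 5.1] they point out that no standard process-level large deviation theory is available for their example with exponential noise, and they derive a large deviation scheme for it formally. This paper develops the large deviation theory under Cramér's condition.

Much is known for independent increments [6], [19], [21]–[23], with an application to importance sampling in [16]. There, discontinuous paths can have finite cost, and a discontinuity is priced by the support function of the domain of $H$. It is tempting to integrate this price along the discontinuity when the noise depends on the state. In general this is wrong. A rapid displacement made of many increments feels the noise law at every point it crosses. A displacement made by one increment of order $n$ feels only the law at its starting point, and can pass over a region where the noise is weak.

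Bokes [5] found this effect by formal matched asymptotics in a one-dimensional model of gene expression. Large jumps also govern the theory for regularly varying noise [24], on a polynomial scale where they do not compete with exponential tilting. We know of no earlier process-level theorem for (1.1) that allows exponential tails with state-dependent rates.

There are three main results, in which "large deviation principle" (LDP) always means speed $n$ and a rate function with compact level sets.

- Under Cramér's condition and a continuity condition on $x\mapsto\mu_x$, the graph of $X^n$ satisfies an LDP along any sequence on which one rescaled increment does so at each state. Every sequence has such a subsequence, so Theorem 2.1 describes all large deviation limits.
- For increments $b(x)+\sigma(x)\xi_i$ with arbitrary i.i.d. $\xi_i$, the LDP holds for all bounded Lipschitz $b$ and $\sigma$ *if and only if* it holds for the single variable $\xi_0/n$ (Theorem 2.2). Hypotheses of this kind appear in [18] for recursions without time rescaling.
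- Subsolutions must satisfy a nonlocal inequality of the kind found in impulse control [2]. With this inequality and a correction to the sampling law, the performance bound of [10] and [12] holds again (Theorem 3.1), and nearly optimal subsolutions exist (Theorem 4.1).

The main difficulty is the lower bound. Under Cramér's condition a relative entropy bound does not make the controlled noise uniformly integrable. Moreover, when the noise is degenerate, an error made at one of infinitely many jumps may be impossible to correct. We handle both problems by coupling (1.1), step by step, with a conditioned walk whose unconditioned increments are independent.

Section 2 gives the assumptions and the large deviation theorems. Sections 3 and 4 treat importance sampling and the construction of subsolutions. Section 5 contains an application to metastability and examples. The proofs of Theorems 2.1 and 2.2 are in Sections 6 and 7.

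## 2. Preliminaries

For a measurable function $f$, let

$$\Lambda_x(f)\doteq\log\int e^{f}\,d\mu_x,\qquad H(x,\alpha)\doteq\Lambda_x(\langle\alpha,\cdot\rangle),\qquad b(x)\doteq\int v\,\mu_x(dv).$$

**Condition 2.1.**

(a) *There are $\lambda,K\in(0,\infty)$ such that $\Lambda_x(\lambda|\cdot|)\le K$ for all $x$.*

(b) *For each $\varepsilon\in(0,1)$ there is $\delta>0$ such that*
$$\Lambda_x((1-\varepsilon)f)\le(1-\varepsilon)\Lambda_y(f)+\varepsilon$$
*for all $x,y$ and all Lipschitz $f$ with $|x-y|(1+\operatorname{Lip}f)\le\delta$.*

Part (a) corresponds to the moment and bounded drift assumptions of [10]. With $\ell_n\doteq n^{-1}\sum_{i<N}|v_i|$, it gives

$$\mathbb E e^{\lambda n\ell_n}\le e^{KnT}. \tag{2.1}$$

Part (b) strengthens weak continuity. It allows the state both to move the noise and to reweight it.

**Lemma 2.1.** *Let $\mu_x$ be the law of $g(x,\xi)$, where $\xi$ has law $\nu_x$. Suppose that*

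- *$|g(x,\xi)-g(y,\xi)|\le\kappa(\xi)|x-y|$, with $\sup_x\int e^{c\kappa}d\nu_x<\infty$ for some $c>0$;*
- *for each $p>1$ there is $\delta_p>0$ such that $\nu_x\ll\nu_y$ and $\int(d\nu_x/d\nu_y)^p\,d\nu_y\le2$ whenever $|x-y|\le\delta_p$.*

*Then Condition 2.1(b) holds.*

*Proof.* If $|x-y|(1+\operatorname{Lip}f)\le\delta\le\delta_{2/\varepsilon}$, then

$$e^{\Lambda_x((1-\varepsilon)f)}\le\int e^{(1-\varepsilon)f(g(y,\xi))}\,e^{\delta\kappa}\,\frac{d\nu_x}{d\nu_y}\,d\nu_y .$$

Apply Hölder's inequality with exponents $1/(1-\varepsilon)$, $2/\varepsilon$ and $2/\varepsilon$. For small $\delta$, each of the last two factors contributes at most $2^{\varepsilon/2}$. □

We use two standard facts. For random elements $Z_n$ of a metric space, define the *local rates*

$$\underline I(z)\doteq\sup_{r>0}\liminf_n-\frac1n\log\mathbb P(Z_n\in B(z,r)),$$

and $\overline I(z)$ in the same way with $\limsup$.

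**(F1)** Under an LDP, both local rates equal the rate function. Conversely, if they agree everywhere and $\{Z_n\}$ is exponentially tight, the LDP holds [7, Lemma 1.2.18, Theorems 4.1.11 and 4.1.18].

**(F2)** An exponentially tight sequence in $\mathbb R^d$ has a subsequence that satisfies an LDP. It satisfies an LDP itself if and only if $n^{-1}\log\mathbb Ee^{nh(Z_n)}$ converges for all bounded Lipschitz $h$, and the limit is then $\sup(h-I)$ [7, Lemma 4.1.23, Theorems 4.3.1 and 4.4.10].

### 2.1. The cost of one increment

**Definition 2.1.** An infinite set $\mathcal N\subset\mathbb N$ is *regular*, with *jump cost* $J$, if for every $x$ the law of $v/n$ under $\mu_x$ satisfies an LDP along $\mathcal N$ with rate function $J(x,\cdot)$.

**Lemma 2.2.** *Assume Condition 2.1.*

(a) *The map $x\mapsto\mu_x$ is weakly continuous, and every infinite subset of $\mathbb N$ contains a regular set.*

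(b) *Let $\mathcal N$ be regular and $c<J(x,z)$. There is $r>0$ such that, for all large $n\in\mathcal N$,*
$$\sup_{|y-x|<r}\mu_y(|v/n-z|<r)\le e^{-cn}.$$

*Proof.* For bounded Lipschitz $h$, put $\Lambda^n_x(h)\doteq n^{-1}\Lambda_x(nh(\cdot/n))$. The function $nh(\cdot/n)$ has the same Lipschitz constant as $h$. Hence

$$\Lambda_x^n(h)\le\Lambda_y^n(h)+\varepsilon(1+2\|h\|_\infty)\quad\text{if }|x-y|(1+\operatorname{Lip}h)\le\delta .$$

So the functions $x\mapsto\Lambda^n_x(h)$ are equicontinuous. Taking $n=1$ gives weak continuity.

The laws of $v/n$ are exponentially tight. By (F2) and a diagonal argument, we can choose a subsequence along which $\Lambda_x^n(h)$ converges for all $h$ and all rational $x$. Equicontinuity extends this to all $x$, and (F2) gives (a).

For (b), take $h=-A\min\{|\cdot-z|,1\}$. By lower semicontinuity, $\sup(h-J(x,\cdot))<-c$ for large $A$. Now use equicontinuity and the bound $\mu_y(|v/n-z|<r)\le\exp\{n(Ar+\Lambda^n_y(h))\}$. □

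### 2.2. The rate function

For $\tau\ge0$ and $z\in\mathbb R^d$, define

$$L(x,\tau,z)\doteq\sup\{\langle\alpha,z\rangle-\tau h:\ \alpha\in\mathbb R^d,\ h\in\mathbb R,\ H(x,\alpha)\le h\}.$$

Thus $L(x,1,\cdot)$ is the Legendre transform of $H(x,\cdot)$, and $L(x,0,\cdot)$ is the support function of its domain. The function $L$ is nonnegative, and it is subadditive and positively homogeneous in $(\tau,z)$. Jensen's inequality gives $L(x,1,b(x))=0$. Condition 2.1(a) and Chebyshev's inequality give

$$L(x,\tau,z)\ge\lambda|z|-K\tau,\qquad J(x,z)\ge L(x,0,z)\ge\lambda|z|. \tag{2.2}$$

Replacing $(\alpha,h)$ by $((1-\varepsilon)\alpha,(1-\varepsilon)h+\varepsilon)$ and using Condition 2.1(b), we obtain

$$L(x,\tau,z)=\sup\{\langle\alpha,z\rangle-\tau h:\ H(\cdot,\alpha)\le h\text{ on a neighborhood of }x\}. \tag{2.3}$$

In particular, $L$ is jointly lower semicontinuous.

The process can make a long excursion in vanishing time at finite cost, and the path space should record it. For continuous $g,g'\colon[0,1]\to\mathbb R^{1+d}$, let $\rho(g,g')\doteq\inf_\theta\|g-g'\circ\theta\|_\infty$, where $\theta$ ranges over increasing homeomorphisms of $[0,1]$. Let $\mathcal C$ be the metric space obtained by identifying curves at distance zero; compare [25, Chapter 15]. By the Arzelà–Ascoli theorem, curves with bounded length and starting point form a relatively compact set.

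Let $\gamma^n\in\mathcal C$ be the polygon through the points $(i/n,X^n_i)$, $0\le i\le N$. The endpoint $X^n_N$ and the range of the interpolated path are continuous functions of $\gamma^n$.

**Definition 2.2.** A pair $(g,F)$ is *admissible* if

- $g=(t,x)\colon[0,1]\to\mathbb R^{1+d}$ is Lipschitz, $t$ is nondecreasing, $g(0)=(0,x_0)$ and $t(1)=T$;
- $F\subset[0,1]$ is closed and contains $0$ and $1$;
- on each component $(s_-,s_+)$ of $[0,1]\setminus F$, called a *gap*, $t$ is constant and $x$ is affine.

Its cost is

$$C(g,F)\doteq\int_F L(x(s),\dot t(s),\dot x(s))\,ds+\sum_{\text{gaps}}J\big(x(s_-),\,x(s_+)-x(s_-)\big).$$

For $\gamma\in\mathcal C$, let $I(\gamma)$ be the infimum of $C(g,F)$ over admissible pairs for which $g$ represents $\gamma$, with $\inf\emptyset=\infty$.

Each gap stands for one increment of order $n$. The part of $F$ where $\dot t=0$ stands for rapid motion made of many smaller increments.

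**Theorem 2.1.** *Assume Condition 2.1, let $\mathcal N$ be regular with jump cost $J$, and let the deterministic initial points $X_0^n$ converge to $x_0$. Then $\{\gamma^n\}$ satisfies the LDP on $\mathcal C$ along $\mathcal N$, with rate function $I$.*

The proof is given in Section 6. The following consequence covers additive noise with bounded Lipschitz drift.

**Corollary 2.1.** *Assume Condition 2.1, let $X_0^n\to x_0$, and suppose that the closure of the domain of $H(x,\cdot)$ does not depend on $x$. Then the LDP holds along $\mathbb N$, and $I$ can be computed with $F=[0,1]$.*

*Proof.* Here $L(x,0,z)$ does not depend on $x$. By (2.2), filling in the gaps does not increase the cost. So $I$ is the same for all regular sets, and Lemma 2.2(a) completes the proof. □

In general, regularity cannot be omitted. The next result, proved in Section 7, has no moment hypothesis.

**Theorem 2.2.** *Let $\{\xi_i\}$ be i.i.d. in $\mathbb R^m$, and consider*

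$$X^n_{i+1}=X^n_i+\frac1n\big(b_0(X^n_i)+\sigma(X^n_i)\xi_i\big),\qquad X_0^n=x_0\in\mathbb R^d .$$

*The following are equivalent.*

(i) *The sequence $\{\xi_0/n\}$ satisfies an LDP.*

(ii) *For all $d$, $T$, $x_0$ and all bounded Lipschitz $b_0$ and $\sigma$, the sequence $\{\gamma^n\}$ satisfies an LDP on $\mathcal C$.*

(iii) *For all $d$ and all smooth, bounded, Lipschitz $\sigma$, with $b_0=0$ and $x_0=0$, the sequence $\{X^n_n\}$ satisfies an LDP.*

*If $j$ is the rate function in* (i), *then the one in* (ii) *is $I$, with $J(x,z)=\inf\{j(w):\sigma(x)w=z\}$.*

The classical theory is the case in which $j(w)=\infty$ for all $w\neq0$.

## 3. Subsolutions and importance sampling

In this section and the next, Condition 2.1 holds, $X_0^n=x_0$, and $n$ ranges over a regular set. The quantity to be estimated is $\mathbb Ee^{-nG(X^n_N)}$, where $G\colon\mathbb R^d\to[0,\infty]$ is lower semicontinuous. Put

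$$V\doteq\inf\{I(\gamma)+G(x(1)):\gamma=(t,x)\in\mathcal C\}.$$

By Theorem 2.1 and Varadhan's lemma,

$$\liminf_n-\frac1n\log\mathbb Ee^{-nG(X_N^n)}\ge V. \tag{3.1}$$

When $G$ is finite and continuous, the limit exists and equals $V$. In that case Jensen's inequality shows that the second moment of an unbiased estimator cannot decay at a rate above $2V$.

**Definition 3.1.** A *subsolution* is a nonnegative, compactly supported $W\in C^2([0,T]\times\mathbb R^d)$ such that, for all $t$, $x$ and $z$,

$$W_t(t,x)\ge H(x,-D_xW(t,x)), \tag{3.2}$$

$$W(t,x)-W(t,x+z)\le J(x,z), \tag{3.3}$$

$$W(T,x)\le G(x). \tag{3.4}$$

Inequalities (3.2) and (3.4) are the usual ones. We also add a term to the usual exponential tilt. It is a defensive mixture in the sense of [17], related to the mixtures used for heavy tails in [11], and it does not depend on $W$ or $J$. For $k\in\mathbb Z^d$, let $C_k\doteq k+[0,1)^d$, and let $\pi_k$ be probabilities proportional to $(1+|k|)^{-d-1}$.

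**Construction 3.1.** Let $n\ge2$. At step $i$, with current state $x$, put $\alpha=-D_xW(i/n,x)$.

- With probability $1-1/n$, draw the increment from $e^{\langle\alpha,v\rangle-H(x,\alpha)}\mu_x(dv)$.
- Otherwise choose $k$ according to $\pi$ and draw from $\mu_x(\cdot\mid C_k)$. If $\mu_x(C_k)=0$, stop and return $r^n=0$.

The density of this step with respect to $\mu_x$ is

$$q_i(x,v)=\Big(1-\frac1n\Big)e^{\langle\alpha,v\rangle-H(x,\alpha)}+\frac{\pi_k}{n\mu_x(C_k)},\qquad v\in C_k .$$

If the run is completed, with states $\bar X_i$ and increments $\bar v_i$, return

$$r^n\doteq e^{-nG(\bar X_N)}\prod_{i<N}q_i(\bar X_i,\bar v_i)^{-1}.$$

The tilt is well defined by (3.2), and $r^n$ is unbiased because $q_i>0$.

**Theorem 3.1.** *For every subsolution $W$,*

$$\liminf_n-\frac1n\log\mathbb E[(r^n)^2]\ge V+W(0,x_0).$$

*Proof.* Fix $\varepsilon\in(0,\lambda)$. We show that for large $n$, all $i$ and $x$, and $\mu_x$-almost all $v$,

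$$-\log q_i(x,v)\le n\Big[W\Big(\frac{i+1}n,x+\frac vn\Big)-W\Big(\frac in,x\Big)\Big]+\varepsilon(1+|v|). \tag{3.5}$$

The first term of $q_i$ and (3.2) give $-\log q_i\le2/n+W_t+\langle D_xW,v\rangle$. By Taylor's theorem, this exceeds the first term on the right of (3.5) by at most $C(1+|v|^2)/n$. Thus (3.5) holds for large $n$ when $|v|\le\theta n$, where $\theta\doteq\varepsilon/C$.

For larger increments, we claim that for large $n$, uniformly in $t$, $x$, $k$ and $v\in C_k$,

$$\log\mu_x(C_k)\le n[W(t,x+v/n)-W(t,x)]+\varepsilon\theta n/3. \tag{3.6}$$

If $W(t,x)=0$, the right side is positive. If $|v|/n$ exceeds a large constant, then $\log\mu_x(C_k)\le K-\lambda(|v|-\sqrt d)\le-n\|W\|_\infty$. The remaining values of $(t,x,v/n)$ lie in a compact set. Near each point $(t,x,z)$ of that set, (3.6) follows from Lemma 2.2(b) with $c=W(t,x)-W(t,x+z)-\varepsilon\theta/6$, which is allowed by (3.3). A finite cover proves the claim.

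Now let $|v|>\theta n$. The second term of $q_i$ gives $-\log q_i\le\log(n/\pi_k)+\log\mu_x(C_k)$. For large $n$, both $\log(n/\pi_k)$ and $\|W_t\|_\infty$ are at most $\varepsilon|v|/3$. Together with (3.6), this proves (3.5).

Write the second moment as an expectation for the original process, sum (3.5), and use (3.4):

$$\mathbb E[(r^n)^2]=\mathbb E\Big[e^{-2nG(X_N^n)}\prod_{i<N}q_i(X_i^n,v_i)^{-1}\Big]\le e^{-nW(0,x_0)+\varepsilon nT+\|W_t\|_\infty}\,\mathbb E\big[e^{-nG(X_N^n)+\varepsilon n\ell_n}\big].$$

By Hölder's inequality, (2.1) and $G\ge0$, the last expectation is at most

$$\big(\mathbb Ee^{-nG(X^n_N)}\big)^{1-\varepsilon/\lambda}e^{\varepsilon KnT/\lambda}.$$

Apply (3.1) and let $\varepsilon\to0$. □

## 4. Constructing subsolutions

We next show that $W(0,x_0)$ can be brought arbitrarily close to $V$. This is a duality statement of the type in [14]. The construction uses Krylov's device of perturbing the point at which the coefficients are evaluated before mollifying [20].

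**Definition 4.1.** An *$\eta$-chain* consists of vertices $p_l=(t_l,z_l)$, $0\le l\le k$, with $t_l$ nondecreasing, and *anchors* $y_l$, $1\le l\le k$, with $|z_{l-1}-y_l|<\eta$. The link from $p_{l-1}$ to $p_l$ is declared to be one of two kinds.

- A *flow* must satisfy $|z_l-y_l|<\eta$, and costs $L(y_l,t_l-t_{l-1},z_l-z_{l-1})$.
- A *jump* must satisfy $t_l=t_{l-1}$, and costs $J(y_l,z_l-z_{l-1})$.

The cost of the chain is the sum over its links. The case $k=0$ is allowed.

By (2.2), every chain satisfies

$$\lambda\sum_l|z_l-z_{l-1}|\le\text{cost}+K(t_k-t_0). \tag{4.1}$$

The following result is obtained in Section 6.3 as part of the proof of Theorem 2.1.

**Proposition 4.1.** *Let $\gamma$ start at $(0,x_0)$ and end at time $T$. Suppose that the polygons of a sequence of $\eta_m$-chains, with costs $c_m$ and $\eta_m\to0$, converge to $\gamma$. Then $I(\gamma)\le\liminf_mc_m$.*

**Theorem 4.1.** *The supremum of $W(0,x_0)$ over all subsolutions equals $V$. Consequently, for every $c<2V$, some scheme of Construction 3.1 has a second moment with decay rate at least $c$.*

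*Proof.* Let $W$ be a subsolution. It is also one for the bounded continuous terminal cost $W(T,\cdot)$, whose value $V'$ is finite and at most $V$. Theorem 3.1 and Jensen's inequality give $V'+W(0,x_0)\le2V'$. Hence $W(0,x_0)\le V$.

For the converse, the case $V=0$ is covered by $W=0$. Let $0\le M<V$, and choose $A$ with $\lambda(A-1)\ge M+K(T+2)$. For $\eta\in(0,1)$, allow an $\eta$-chain to terminate in either of two ways:

1. at charge $G(y)$, for any $y$ with $|p_k-(T,y)|<\eta$;
2. at no charge, if $t_k<T+1$ and $|z_k-x_0|>A$.

For $p\in\mathbb R^{1+d}$, let $V_\eta(p)$ be the smaller of $M$ and the infimum of cost plus charge over chains starting at $p$. A small translation of the vertices, with the anchors held fixed, preserves all constraints and costs. So $V_\eta$ is upper semicontinuous, and hence measurable.

Let $|e|<\eta/2$. Prepending a link with anchor $x$ gives

$$V_\eta((t,x)+e)\le V_\eta((t,x+z)+e)+J(x,z),$$

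$$V_\eta((t,x)+e)\le V_\eta((t+\tau,x+\tau\beta)+e)+\tau L(x,1,\beta)\quad\text{if }\tau>0,\ \tau|\beta|<\eta/2 .$$

The chain with no links gives $V_\eta((T,x)+e)\le G(x)$. It also gives $V_\eta(t,x)=0$ when $t<T+1$ and $|x-x_0|>A$.

Let $W$ be the convolution of $V_\eta$ with a smooth probability density supported in $B(0,\eta/2)$. On $[0,T]\times\mathbb R^d$ it is smooth, nonnegative and compactly supported. Averaging over $e$ gives (3.3) and (3.4). Letting $\tau\downarrow0$ in the averaged flow inequality gives

$$W_t+\langle D_xW,\beta\rangle+L(x,1,\beta)\ge0\quad\text{for all }\beta .$$

Since $H(x,\cdot)$ is convex and lower semicontinuous, this is (3.2).

It remains to show that $V_\eta=M$ on $B((0,x_0),\eta)$ for some $\eta$, since then $W(0,x_0)=M$. If not, there are $\eta_m\to0$ and $\eta_m$-chains starting within $\eta_m$ of $(0,x_0)$ with cost plus charge below $M$. By (4.1) and the choice of $A$, they terminate in the first way and have bounded length. Along a subsequence their polygons converge to a curve $\gamma$. Proposition 4.1 and lower semicontinuity of $G$ give $I(\gamma)+G(x(1))\le M<V$, a contradiction. □

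Theorem 4.1 is an existence result. As in the classical theory, computing a good subsolution in high dimension is a separate problem.

## 5. Metastability and examples

### 5.1. Exit from a domain

Let $U(y)$ be the infimum of $I(\gamma)$ over all horizons $T>0$ and all curves from $(0,0)$ to $(T,y)$, with $x_0=0$.

**Theorem 5.1.** *Assume Condition 2.1 and that $\mathbb N$ is regular. Suppose that $b$ is Lipschitz, that $0$ is an asymptotically stable equilibrium of $\dot x=b(x)$, and that $\mu_0$ has nonsingular covariance. Let $D\ni0$ be a bounded open set whose closure is attracted to $0$. If $X_0^n=0$ and $\tau_n\doteq\min\{i:X_i^n\notin D\}$, then*

$$\inf_{y\notin D}U(y)\le\liminf_n\frac1n\log\mathbb E\tau_n\le\limsup_n\frac1n\log\mathbb E\tau_n\le\inf_{y\notin\bar D}U(y).$$

*Proof.* Denote the two infima by $U_-$ and $U_+$. We adapt the argument of [15], starting with three observations.

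First, Theorem 2.1 allows convergent initial points, so its bounds are uniform over compact sets of them.

Second, shortening a jump does not increase its cost. Indeed, comparing the indices $n$ and $\lfloor\theta n\rfloor$ in Definition 2.1 gives $J(x,\theta z)\le\theta J(x,z)$ for $0<\theta<1$.

Third, $\mu_0$ is centered and nondegenerate. By weak continuity and compactness there is $r_0>0$ such that $\mu_x(\langle u,v\rangle>r_0)>r_0$ for all $|x|\le r_0$ and unit vectors $u$. Thus $H(x,\alpha)\ge r_0|\alpha|+\log r_0$, and $L(x,1,\beta)\le-\log r_0$ for $|\beta|\le r_0$. Moving from $0$ to such an $x$, or back, therefore costs at most $C|x|$.

Fix a small $r$. Choose $T_0$ so that every solution of $\dot x=b(x)$ starting in $\bar D$ is in $B(0,r/2)$ at time $T_0$.

For the upper bound, assume $U_+<\infty$. From any $x\in\bar D$, follow this solution, move to $0$, wait there, and then follow a nearly optimal curve to a point outside $\bar D$. The waiting time can be chosen so that the horizon $T$ does not depend on $x$. Hence

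$$\inf_{x\in D}\mathbb P_x(\tau_n\le nT)\ge e^{-n(U_++Cr+r+o(1))},$$

and the Markov property gives $\mathbb E\tau_n\le nTe^{n(U_++Cr+r+o(1))}$.

For the lower bound, fix a finite $M\le U_-$. Bernstein's martingale inequality and Gronwall's lemma give $c>0$ such that $\mathbb P_x(|X^n_{\lfloor nT_0\rfloor}|\ge r)\le e^{-cn}$ for $x\in\bar D$ and large $n$. So there is $T$ for which the probability of staying in $D\setminus B(0,r)$ for $\lfloor nT\rfloor$ steps is at most $e^{-Mn}$.

A curve that starts in $\bar B(0,r)$ and meets $D^c$ costs at least $M-Cr$. To see this, cut it at a point of $D^c$, shortening a jump if necessary, and prepend a path from $0$.

After its last visit to $B(0,r)$ before $\tau_n$, the process either exits within $n(T+1)$ steps or stays in $D\setminus B(0,r)$ for $\lfloor nT\rfloor$ steps. A union bound over the time of that visit gives

$$\mathbb P(\tau_n\le k)\le2k\,e^{-n(M-Cr-o(1))}\quad\text{for all }k .$$

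Hence $\liminf n^{-1}\log\mathbb E\tau_n\ge M-Cr$. Let $r\to0$ and $M\uparrow U_-$. □

### 5.2. Failure of the classical action

Let $d=1$ and $v=b(x)+\sigma(x)\xi$, where $\xi$ has density $\frac12e^{-|u|}$. Take $b$ and $\sigma$ smooth, bounded and Lipschitz, with $\inf\sigma>0$ and $b(x)=-x$ on $[-2,2]$. Suppose that $\sigma(0)=1$, and that $\sigma(x)=s<\frac14$ for $\frac12\le|x|\le1$. Then $J(x,z)=|z|/\sigma(x)$, and on $[-2,2]$

$$H(x,\alpha)=-\alpha x-\log(1-\sigma(x)^2\alpha^2),\qquad|\alpha|<1/\sigma(x).$$

Put $\alpha(x)=\operatorname{sgn}(x)/(2s)$ for $\frac12\le|x|\le1$, and $\alpha(x)=0$ elsewhere. Then $H(x,\alpha(x))\le0$, so $L(x,\tau,z)\ge\alpha(x)z$. Every curve from $0$ to $\{|x|\ge1\}$ therefore satisfies

$$\int_0^1L(x,\dot t,\dot x)\ge\frac1{4s}.$$

This includes curves that move infinitely fast.

However, waiting at $0$ and then jumping to $1+\varepsilon$ costs only $1+\varepsilon$. With $X_0^n=0$ and $D=(-1,1)$, Theorems 2.1 and 5.1 give

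$$\mathbb P(|X_N^n|\ge1)\ge e^{-n(1+o(1))},\qquad\mathbb E\tau_n\le e^{n(1+o(1))}.$$

The classical action thus overestimates both exponents by a factor of at least $1/(4s)$, although the coefficients are smooth and the noise is uniformly nondegenerate.

### 5.3. Bursts and irregular tails

Let $v=-1$ with probability $1-p(x)$, and let $v=k\ge0$ with probability $p(x)(1-q(x))q(x)^k$. Suppose that $p$ and $q$ are uniformly continuous with values in a compact subset of $(0,1)$. Then Lemma 2.1 applies and $\mathbb N$ is regular. The jump cost is $J(x,z)=z\log(1/q(x))$ for $z\ge0$, and is infinite for $z<0$. This is a lattice model with the feedback in burst size studied in [5].

Next let $\mathbb P(\xi_0=\pm2^k)$ be proportional to $e^{-2^k}$ for $k\ge0$. The local rate of $\xi_0/n$ at $1$ equals $1$ along $n=2^k$ and is infinite along $n=3\cdot2^k$. By Theorem 2.2, some recursion with smooth bounded coefficients driven by this noise has no LDP, even for its endpoint. That recursion satisfies the hypotheses of the moderate deviation principle in [9].

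## 6. Proof of Theorem 2.1

All limits are along $\mathcal N$, and $\underline I\le\overline I$ denote the local rates of $\{\gamma^n\}$. The length of $\gamma^n$ is at most $T+\ell_n$, so (2.1) gives exponential tightness. By (F1), it suffices to prove that $I\le\underline I$ and $\overline I\le I$.

### 6.1. The upper bound

Let $g^n$ be the constant speed parametrization of $\gamma^n$, and let $F^n$ be the set of parameters of its vertices. Keeping $F^n$ lets us tell one long edge from many short ones.

Fix $\gamma$ and a finite $c<I(\gamma)$. Let $\mathcal K$ be the set of pairs $(g,F)$ such that $g$ is $A$-Lipschitz, $|g(0)|\le A$, and $F$ is a closed subset of $[0,1]$ containing $0$ and $1$. It is compact for the uniform and Hausdorff metrics. By (2.1), we can choose $A$ so that $\mathbb P((g^n,F^n)\notin\mathcal K)\le e^{-cn}$.

We claim that each $(g,F)\in\mathcal K$ with $\rho(g,\gamma)=0$ has a neighborhood $\mathcal U$ such that

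$$\mathbb P((g^n,F^n)\in\mathcal U)\le e^{-cn}\quad\text{for large }n. \tag{6.1}$$

By compactness, finitely many such neighborhoods cover $\{(g,F)\in\mathcal K:\rho(g,\gamma)\le r\}$ for some $r>0$. So the claim gives $\underline I(\gamma)\ge c$, and hence $I\le\underline I$.

Any limit of possible values of $(g^n,F^n)$ in $\mathcal K$, as $n\to\infty$, is admissible. Indeed, a compact subinterval of a gap eventually misses $F^n$, and on it $g^n$ is affine with time increment at most $1/n$. If $(g,F)$ is not admissible, the event in (6.1) is therefore empty for small $\mathcal U$ and large $n$. We may thus assume that $(g,F)$ is admissible, so that $C(g,F)>c$.

*Choice of test functions.* Choose finitely many gaps $(s_k^-,s_k^+)$, with displacements $z_k$, numbers $j_k<J(x(s_k^-),z_k)$, and $M<\infty$ such that

$$\sum_kj_k+\int_0^1f\,ds>c,\qquad\text{where }f\doteq\mathbf 1_F\min\{L(x,\dot t,\dot x),M\}.$$

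Let $\varepsilon>0$. Almost every $s\in F$ is a point of differentiability of $g$, a Lebesgue point of $f$ and an accumulation point of $F$, and lies outside the closures of the chosen gaps. For such $s$, (2.3) gives $(\alpha,h)$ such that $H(\cdot,\alpha)\le h$ on an open set $O\ni x(s)$ and

$$\langle\alpha,\dot x(s)\rangle-h\dot t(s)>f(s)-\varepsilon .$$

Every sufficiently short closed interval $Q\ni s$ then misses the closures of the chosen gaps, satisfies $x(Q)\subset O$, and has

$$\langle\alpha,\Delta_Qx\rangle-h\Delta_Qt\ge\int_Qf\,ds-2\varepsilon|Q|.$$

Here $\Delta_Q$ denotes the increment over $Q$. Those intervals whose endpoints lie in $F$ form a Vitali cover of almost all of $F$. Taking $\varepsilon$ small, we obtain finitely many disjoint intervals $Q_l$, with data $(\alpha_l,h_l,O_l)$, and a number $c'>c$ such that

$$\sum_kj_k+\sum_l\big(\langle\alpha_l,\Delta_{Q_l}x\rangle-h_l\Delta_{Q_l}t\big)>c'. \tag{6.2}$$

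*The probability estimate.* Let $r$ be small enough for Lemma 2.2(b) to apply to each $(x(s_k^-),z_k)$ with constant $j_k$. For distinct indices $i_k$ and integer intervals $\mathcal I_l$, all mutually disjoint, put

$$\Pi\doteq\prod_ke^{nj_k}\mathbf 1\big\{|X^n_{i_k}-x(s_k^-)|<r,\ |v_{i_k}/n-z_k|<r\big\}\ \prod_l\prod_{i\in\mathcal I_l}e^{\langle\alpha_l,v_i\rangle-h_l}\mathbf 1\{X_i^n\in O_l\}.$$

For large $n$, each factor has conditional mean at most one given the earlier steps. Hence $\mathbb E\Pi\le1$.

Suppose that $(g^n,F^n)$ lies in a sufficiently small neighborhood $\mathcal U$. Let $i_k$ index the edge that contains the midpoint of the $k$th chosen gap. The parameters of its endpoints are close to $s_k^-$ and $s_k^+$. Since the endpoints of $Q_l$ lie in $F$, there are vertices with parameters close to them, and we let $\mathcal I_l$ index the edges between these vertices. These index sets are disjoint, all the indicators equal one, and (6.2) gives $\Pi\ge e^{c'n}$.

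The number of possible choices of indices is polynomial in $n$. Markov's inequality and a union bound prove (6.1).

### 6.2. Comparison with independent increments

Let $R(\cdot\|\cdot)$ denote relative entropy. We first put Condition 2.1(b) in dual form, as is done for transport inequalities in [4].

**Lemma 6.1.** *Let $\varepsilon$ and $\delta$ be as in Condition 2.1(b). Suppose that $0<r\le\delta/2$, $|x-y|\le r$ and $R(\nu\|\mu_y)<\infty$. There is a pair $(w,v)$, with marginal laws $\nu$ and some $\nu'$, such that*

$$R(\nu'\|\mu_x)+\frac{\delta}{2r}\,\mathbb E|v-w|\le\frac{R(\nu\|\mu_y)+2\varepsilon}{1-\varepsilon}.$$

*Proof.* Let $\mathcal L$ be the set of $f$ with $f(0)=0$ and $\operatorname{Lip}f\le\delta/(2r)$. It is convex, and compact under locally uniform convergence. Let $\nu'$ range over the laws with $R(\nu'\|\mu_x)<\infty$. By Condition 2.1(a), these laws and $\nu$ have finite first moments. The function

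$$(f,\nu')\mapsto R(\nu'\|\mu_x)+\int f\,d\nu-\int f\,d\nu'$$

is therefore finite, affine and continuous in $f$, and convex in $\nu'$. Fan's minimax theorem [13] permits us to interchange the supremum over $f$ and the infimum over $\nu'$. The Kantorovich–Rubinstein formula and the variational formula for $\Lambda_x$ then give

$$\inf_{\nu'}\Big\{R(\nu'\|\mu_x)+\frac\delta{2r}\mathcal W_1(\nu,\nu')\Big\}=\sup_{f\in\mathcal L}\Big\{\int f\,d\nu-\Lambda_x(f)\Big\},$$

where $\mathcal W_1$ is the infimum of $\mathbb E|v-w|$ over couplings. For $f\in\mathcal L$ we have $|x-y|(1+\operatorname{Lip}f)\le\delta$, so

$$(1-\varepsilon)\int f\,d\nu\le R(\nu\|\mu_y)+\Lambda_y((1-\varepsilon)f)\le R(\nu\|\mu_y)+(1-\varepsilon)\Lambda_x(f)+\varepsilon .$$

The supremum is thus at most $(R(\nu\|\mu_y)+\varepsilon)/(1-\varepsilon)$. Take a nearly optimal coupling. □

The next lemma transfers lower bounds from independent increments to (1.1). Gronwall estimates are also used for the classical lower bound in [8, Chapter 6]. Here the estimate is applied to coupled increments rather than to their means, so no law of large numbers is needed for the controlled noise. The constant $\eta$ does not depend on the number of jumps.

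**Lemma 6.2.** *For all $M,\theta\in(0,\infty)$ there is $\eta>0$ with the following property. Let $y_0,\dots,y_{N-1}$ be fixed, let $w_i\sim\mu_{y_i}$ be independent, and let $S_{i+1}=S_i+w_i/n$, where $S_0$ is deterministic and $|S_0-X_0^n|\le\eta$. Let $E$ be a Borel set of paths such that*

- *$|s_i-y_i|\le\eta$ for all $s\in E$ and $i<N$;*
- *$\mathbb P(S\in E)\ge e^{-nc}$, where $c\le M$.*

*If a Borel set $B$ contains every path within uniform distance $\theta$ of a path in $E$, then*

$$\mathbb P\big((X_i^n)_{i\le N}\in B\big)\ge e^{-n(c+\theta)-2}.$$

*Proof.* Put $c'\doteq(c+2\varepsilon T)/(1-\varepsilon)$, and let $M'$ be its value at $c=M$. Choose $\varepsilon\le\frac14$ so that $c'/(1-2\varepsilon)\le c+\theta$ for all $c\in[0,M]$. Let $\delta$ correspond to $\varepsilon$, and put $\theta'\doteq\min\{\theta,\delta/2\}$.

Let $\mathbb Q$ be the law of $(w_i)$ given $S\in E$. Let $\nu_i$ be the conditional law of $w_i$ given its past under $\mathbb Q$, and put

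$$a_i\doteq\frac{R(\nu_i\|\mu_{y_i})+2\varepsilon}{1-\varepsilon}.$$

The relative entropy of $\mathbb Q$ with respect to $\prod_i\mu_{y_i}$ is at most $nc$. By the chain rule, $\mathbb E_{\mathbb Q}\sum_ia_i\le nc'$.

We construct pairs $(w_i,\bar v_i)$ recursively, and set $\bar X_0=X_0^n$ and $\bar X_{i+1}=\bar X_i+\bar v_i/n$. Put

$$D_i\doteq\eta+|\bar X_i-S_i|,\qquad\zeta\doteq\min\{i:D_i>\theta'\}.$$

For $i<\zeta$, draw the pair according to Lemma 6.1, with $\nu=\nu_i$, $x=\bar X_i$, $y=y_i$ and $r=D_i$. This is allowed because $|\bar X_i-y_i|\le D_i\le\delta/2$. For $i\ge\zeta$, draw $w_i\sim\nu_i$ and $\bar v_i\sim\mu_{\bar X_i}$ independently.

The cost minimized in Lemma 6.1 is a Borel function of the coupling and the parameters. Nearly optimal couplings can therefore be chosen universally measurably [3, Proposition 7.50], and the construction is well defined. The sequence $(w_i)$ has law $\mathbb Q$, so $S\in E$ almost surely.

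For $i<\zeta$, Lemma 6.1 gives

$$\mathbb E[D_{i+1}\mid\text{past}]\le D_i\Big(1+\frac{2a_i}{\delta n}\Big).$$

Hence

$$D_{i\wedge\zeta}\exp\Big\{-\frac2{\delta n}\sum_{l<i\wedge\zeta}a_l\Big\}$$

is a nonnegative supermartingale with initial value at most $2\eta$. The event $\sum_ia_i>nM'/\varepsilon$ has probability at most $\varepsilon$. It follows that

$$\mathbb P(\zeta\le N)\le\varepsilon+\frac{2\eta}{\theta'}e^{2M'/(\delta\varepsilon)}.$$

Choose $\eta$ so that the right side is at most $2\varepsilon$. Then $\bar X\in B$ with probability at least $1-2\varepsilon$.

Given the joint past, the law of $\bar v_i$ has relative entropy at most $a_i$ with respect to $\mu_{\bar X_i}$. By convexity and the chain rule, the law of $\bar X$ has relative entropy at most $nc'$ with respect to that of $X^n$. Restricting both laws to the partition $\{B,B^c\}$ gives

$$-(1-2\varepsilon)\log\mathbb P\big((X_i^n)_{i\le N}\in B\big)\le nc'+\log2,$$

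which proves the lemma. □

### 6.3. The lower bound

*Step 1: limits of chains.* We show that, under the hypotheses of Proposition 4.1,

$$\overline I(\gamma)\le\liminf_mc_m. \tag{6.3}$$

Since $I\le\underline I\le\overline I$ by Section 6.1, this also proves that proposition.

Passing to a subsequence, assume that $c_m$ converges to a finite limit. By (4.1), the chains have bounded length. We make three changes to each chain, keeping its anchors.

1. Add a very small positive multiple of $(1,b(y_l))$ to the increment of each flow. Its duration becomes positive and, by subadditivity, its cost does not increase.
2. Multiply the increments of all flows by a common factor, so that the total duration is $T$. This factor tends to one.
3. Translate the chain so that it starts at $(0,x_0)$.

These changes move the vertices by $o(1)$ and increase the cost by at most $o(1)$. After enlarging $\eta_m$, we may assume that the chains already have these properties and that $c_m\le M-1$ for some $M$.

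Fix $\theta\in(0,1)$ and take $\eta$ from Lemma 6.2. Fix $m$ so large that $2\eta_m\le\min\{\eta,\theta\}$ and the polygon of the chain is within $\theta$ of $\gamma$. Let its $k$ links have increments $(\tau_l,u_l)$.

Define a walk $S$ from $x_0$ with independent increments. It takes one step for each jump and $N_l=n\tau_l+O(1)$ steps for each flow, with $N$ steps in all. The increments belonging to link $l$ have law $\mu_{y_l}$. With $\varepsilon\doteq\eta_m/k$, let $E$ be the event that

- for each jump, the displacement of its step is within $\varepsilon$ of $u_l$;
- for each flow and each $i\le N_l$, the displacement of its first $i$ steps is within $\varepsilon$ of $(i/N_l)u_l$.

By regularity, the requirement for a jump has probability at least $e^{-n(J(y_l,u_l)+o(1))}$.

For a flow, put $\beta=u_l/\tau_l$ and let $\varepsilon'>0$. The lower bound in Cramér's theorem [7, Corollary 6.1.6] and monotone convergence give a block length $q$ and a constant $A$ such that

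$$\mathbb P\Big(\Big|\sum_{i=1}^qw_i-q\beta\Big|<q\varepsilon',\ \max_{i\le q}|w_i|\le A\Big)\ge e^{-q(L(y_l,1,\beta)+\varepsilon')}.$$

Imposing this event on $\lceil N_l/q\rceil$ consecutive blocks implies the requirement for the flow, provided $\varepsilon'$ is small and $n$ is large. Since $\varepsilon'$ is arbitrary and the links are independent, $\mathbb P(E)\ge e^{-n(c_m+\theta)}$ for large $n$.

On $E$, each step starts within $2\eta_m\le\eta$ of its anchor. For large $n$, the polygon through the points $(i/n,S_i)$ is also within $\theta$ of the polygon of the chain. Lemma 6.2 now gives

$$\mathbb P(\rho(\gamma^n,\gamma)<4\theta)\ge e^{-n(c_m+2\theta)-2}\quad\text{for large }n .$$

Letting $n\to\infty$, then $m\to\infty$, and then $\theta\to0$ proves (6.3).

*Step 2: approximation by chains.* Let $(g,F)$ be admissible with finite cost, put $f\doteq\mathbf 1_FL(x,\dot t,\dot x)$, and let $\eta>0$. Choose finitely many gaps so that the remaining gaps have total length at most $\eta$.

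For almost every $s\in F$, all sufficiently short closed intervals $Q\ni s$ miss the chosen gaps and satisfy

$$|Q|\le\eta,\qquad\big|\Delta_Qg-|Q|\dot g(s)\big|\le\eta|Q|,\qquad|Q|f(s)\le\int_Qf+\eta|Q| .$$

By Vitali's theorem, finitely many disjoint intervals $Q_l$ of this kind, with points $s_l$, cover $F$ up to measure $\eta$.

To $Q_l$ assign a flow with anchor $x(s_l)$ and increment $|Q_l|\dot g(s_l)$. To each chosen gap assign a jump with anchor $x(s_-)$ and displacement $x(s_+)-x(s_-)$. Concatenate these links in order, starting from $(0,x_0)$. Parametrize the resulting polygon affinely on the selected intervals and gaps, and keep it constant elsewhere.

The omitted parameters have measure at most $2\eta$, so this polygon is uniformly within $(1+2\operatorname{Lip}g)\eta$ of $g$. It is therefore the polygon of an $A\eta$-chain, with $A$ depending only on $\operatorname{Lip}g$. The cost of this chain is at most $C(g,F)+\eta$.

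Letting $\eta\to0$ and applying (6.3) gives $\overline I(\gamma)\le C(g,F)$ for the curve $\gamma$ represented by $g$. Hence $\overline I\le I$, and Theorem 2.1 follows. □

## 7. Proof of Theorem 2.2

Assume (i). Since the level sets of $j$ are compact, there is $A$ such that $\mathbb P(|\xi_0|\ge An)\le e^{-n}$ for large $n$. So $|\xi_0|$ has an exponential moment, and Condition 2.1 holds by Lemma 2.1. By the contraction principle, $\mathbb N$ is regular with the stated $J$. Theorem 2.1 gives (ii), and contraction to the endpoint gives (iii).

Assume (iii). Taking $\sigma$ to be the identity gives $A$ such that $\mathbb P(|\sum_{i<n}\xi_i|\ge An)\le e^{-n}$ for large $n$. An increment is the difference of two consecutive sums, so $\mathbb P(|\xi_0|\ge2An)\le2e^{1-n}$. Thus $|\xi_0|$ has an exponential moment and $\{\xi_0/n\}$ is exponentially tight. By (F1), it remains to show that its two local rates agree. Both vanish at $0$. For other points we construct a recursion whose endpoint detects a single large increment.

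Put $w_i\doteq\xi_i/n$. Choose a finite set $\mathcal D\subset\mathbb R^m$ such that, for each $k\le4$, the powers $\langle u,\cdot\rangle^k$ with $u\in\mathcal D$ span the homogeneous polynomials of degree $k$. Let $e^u_k(i)$ be the $k$th elementary symmetric polynomial in $\langle u,w_0\rangle,\dots,\langle u,w_{i-1}\rangle$, with $e_0^u=1$. Then

$$e^u_k(i+1)=e^u_k(i)+\frac1ne^u_{k-1}(i)\langle u,\xi_i\rangle,\qquad1\le k\le4,\ u\in\mathcal D.$$

This is a recursion of the form in (iii), except that $\sigma$ is affine and unbounded. By Newton's identities,

$$Z_n\doteq\sum_{i<n}\Phi(w_i),\qquad\text{where }\Phi(w)\doteq(|w|^2,\ |w|^2w,\ |w|^4),$$

is a fixed polynomial function of its state at step $n$.

Given $M$, choose $A$ so that $\mathbb P(\sum_{i<n}|w_i|>A)\le e^{-Mn}$. Outside this event the recursion stays in a fixed ball. Multiply $\sigma$ by a smooth cutoff that equals one on that ball. By (iii) and contraction, $Z_n$ agrees with probability at least $1-e^{-Mn}$ with a sequence that satisfies an LDP. The two local rates of $\{Z_n\}$ therefore agree after truncation at $M$. Since $M$ is arbitrary, they agree.

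Fix $z\ne0$ and $r>0$. We claim that, for small $r'>0$ and large $n$,

$$\mathbb P(|Z_n-\Phi(z)|<r')\le n\,\mathbb P(|w_0-z|<r), \tag{7.1}$$

$$\mathbb P(|Z_n-\Phi(z)|<r)\ge\tfrac12\,\mathbb P(|w_0-z|<r'). \tag{7.2}$$

For (7.1), let $w_*$ be an increment of largest norm. Then

$$\frac{\sum_i|w_i|^4}{\sum_i|w_i|^2}\le|w_*|^2\le\sum_i|w_i|^2 .$$

If $Z_n$ is close to $\Phi(z)$, both bounds are close to $|z|^2$. The squared norms of the other increments then have a small sum, so $\Phi(w_*)$ is close to $\Phi(z)$. Since $w\mapsto|w|^2w$ is a homeomorphism, $w_*$ is close to $z$. A union bound gives (7.1).

For (7.2), note that $\sum_{1\le i<n}\Phi(w_i)$ is independent of $w_0$. It tends to zero in probability because $\mathbb E\sum_i|w_i|^2=O(1/n)$.

By (7.1) and (7.2), the lower and upper local rates of $\{\xi_0/n\}$ at $z$ equal those of $\{Z_n\}$ at $\Phi(z)$. Hence they agree, which proves (i). □
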